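\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\bn}{\mathcal{B}}
\newcommand{\EXP}{\ensuremath{\mathsf{EXP}}}
\newcommand{\fpnp}{\ensuremath{\mathsf{FP^{NP}}}}
\newcommand{\nppp}{\ensuremath{\mathsf{NP^{PP}}}}
\newcommand{\listed}{\textsc{Listed Explanation}}
\newcommand{\kth}{\textsc{Kth Dissimilar Explanation}}
\newcommand{\fproblem}[3]{\begin{flushleft}#1\\
{\bf Instance: }#2.\\{\bf Output: }#3.\end{flushleft}}

\begin{document}
\title{Listing dissimilar explanations is EXP-complete, even for independent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Listing dissimilar explanations is EXP-complete}
\institute{}
\maketitle

\begin{abstract}
A natural way to obtain dissimilar explanations in a Bayesian network is to go through them from most to least probable, dropping each one at Hamming distance less than $d$ from one already kept. We ask how hard it is to tell whether a given explanation is kept. We show that this problem is \EXP-complete even if the network consists of independent binary variables. If $d\ge2$ is fixed, it is \EXP-complete for binary Markov chains of bounded order. In both classes the best explanation is easy to find. In both, with no complexity assumption, no polynomial-time algorithm can recognize the entries of the filtered list or produce the entry with a given binary index.
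\end{abstract}

\section{Introduction}

The most probable (MAP) explanation of the evidence in a Bayesian network is seldom the only one a user wants to see, and the runners-up are often near-copies of it. Kwisthout \cite{Kwisthout18} therefore asked for an explanation that is among the $m$ best and has Hamming distance at least $d$ from the MAP explanation. He showed that this problem inherits the \nppp-hardness of \textsc{Partial MAP} \cite{Park04}, and suggested studying it on restricted network structures.

His motivating example, a page of search results, calls for more than one alternative: the third result should differ from the second as well as from the first. The obvious way to arrange this is to scan the ranking and drop every explanation at distance less than $d$ from one that was kept earlier. We call the outcome the {\em $d$-list}. It is the sequence of diverse solutions of Batra et al.\ \cite{Batra12}, for Hamming distance and a common threshold. In this paper we ask how hard it is to know what is on this list. There are two reasons to expect a moderate answer:

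\begin{enumerate}
\item Without filtering, finding the $K$th best explanation is $\mathsf{FP^{PP^{PP}}}$-complete \cite{KBG11}, so polynomial space suffices for every network.
\item In simple networks the filtered list can be very regular. For independent binary variables with rapidly growing log-odds the ranking is lexicographic. The list is then a lexicode, and binary lexicodes are linear \cite{Conway86,Brualdi93}. With $24$ variables and $d=8$ it is the extended Golay code.
\end{enumerate}

We show that membership in the list is nevertheless \EXP-complete for independent binary variables. These networks have no arcs and no evidence, and their MAP explanation can be read off one variable at a time.

Earlier work on this list is mainly algorithmic, using Lagrangian relaxation \cite{Batra12} or dynamic programming on trees \cite{Haubold18}. The modes of Chen et al.\ \cite{Chen13} are different objects: a mode must beat all similar explanations, kept or not. The closest precedents for our results come from games. As Conway and Sloane observed for lexicodes \cite{Conway86}, a greedy list is the set of losing positions of a game. Greedy selection in an explicit graph is $\mathsf P$-complete \cite{Cook85}, which suggests \EXP-completeness for a suitably designed succinct graph, and Gurvich and Vyalyi \cite{Gurvich20} proved an unconditional exponential lower bound for a subtraction game with specially designed moves. With independent variables, however, we cannot design the graph or forbid any explanation. We choose only $d$ and one number per variable, and the main work is to show that this is enough.

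Section~\ref{prelim} fixes notation. Section~\ref{main} defines the problems, proves hardness first for chains and then for independent variables, and discusses restrictions that lower the complexity. Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

A Bayesian network $\bn$ is a directed acyclic graph of discrete variables, with a conditional probability table for each variable. Probabilities are rationals written in binary. In a \textsc{Partial MAP} instance the variables are divided into an explanation set $\mathbf H$, evidence variables $\mathbf E$ with observed value $\mathbf e$ of positive probability, and intermediate variables $\mathbf I$. An {\em explanation} is a joint value assignment $\mathbf h$ to $\mathbf H$. The {\em ranking} orders explanations by decreasing $\pr(\mathbf h\mid\mathbf e)$, breaking ties lexicographically. All networks we construct are binary and have $\mathbf E=\mathbf I=\emptyset$. A {\em Markov chain of order $s$} is a network on $X_1,X_2,\dots$ in which the parents of $X_i$ are among $X_{i-s},\dots,X_{i-1}$.

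The class \EXP\ consists of the problems decidable in deterministic time $2^{n^{O(1)}}$. It is closed under complement and equals alternating polynomial space \cite{CKS81}. In an alternating machine, an existential configuration is accepting if some successor is accepting, and a universal one if all successors are. This also defines acceptance when there are no successors. The class \fpnp\ consists of the functions computable in polynomial time with an $\mathsf{NP}$ oracle. A one-Turing reduction is a polynomial-time reduction that makes one oracle call. We use the Chernoff bound in the form $\pr(Y\ge\mu+a)\le e^{-a^2/(3\mu)}$, where $Y$ is a sum of independent $0/1$ variables with mean $\mu$, and $0\le a\le\mu$.

It is convenient to specify rankings by integer costs. Let $f_1,\dots,f_J$ be integer-valued functions with $\sum_j|f_j(x)|\le W$ for all $x$, where $W\ge1$, and put $\eta=1/(100W^2)$. Since $|\ln(1-u)+u|\le u^2$ for $|u|\le1/2$,
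\begin{equation}\label{cost}
\Bigl|\,\ln\prod_j\bigl(1-\eta f_j(x)\bigr)+\eta\sum_jf_j(x)\Bigr|\le\eta/100.
\end{equation}
Thus a strictly smaller total cost gives a strictly larger product.

\begin{definition}[$d$-list]
Two explanations {\em conflict} if their Hamming distance $d_H$ is less than $d$. To {\em scan} an ordered set of explanations is to go through it, keeping each member that conflicts with no member kept before. The {\em $d$-list} is the sequence kept when the whole ranking is scanned.
\end{definition}

Equivalently, each entry is the highest-ranked explanation that conflicts with no earlier entry. The first entry is the MAP explanation. The second solves the $(m,d)$-\textsc{Dissimilar Partial MAP} problem of \cite{Kwisthout18} whenever that problem has a solution.

\section{Main results}\label{main}

We study the following two problems.

\fproblem{\listed}
{A \textsc{Partial MAP} instance, an integer $d\ge1$, and an explanation $\mathbf h$}
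{Whether $\mathbf h$ is on the $d$-list}

\fproblem{\kth}
{A \textsc{Partial MAP} instance and integers $d,K\ge1$ in binary}
{The $K$th entry of the $d$-list, or a special symbol if the list is shorter}

Both can be solved in exponential time by computing, sorting and scanning all posterior probabilities, so only hardness needs proof. We start with chains and fixed $d$ (Theorem~\ref{chain}). We then show how the first entries of the list can impose equations on independent variables (Lemma~\ref{anchor}), and use this to remove all arcs (Theorem~\ref{indep}).

\subsection{Markov chains}

The first construction simulates a machine by single-variable changes that increase the probability. Exponentially long sequences of such changes are known to exist at bounded treewidth \cite{KCJ20}; we obtain them from a counter.

\begin{theorem}\label{chain}
For every fixed $d\ge2$ there is a constant $s$ such that \listed\ with distance $d$ is \EXP-complete for binary Markov chains of order $s$.
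\end{theorem}

\begin{proof}
Let $d=2$ first. Fix a one-tape alternating machine that decides an \EXP-complete language in polynomial space. We may assume that it uses cells $1,\dots,\ell$, with end markers in cells $0$ and $\ell+1$, moves its head at every step, and starts in a universal state. We may also assume that it halts within $2^\ell-1$ rounds, each a pass from the left marker to the right marker and back.

{\em A potential.} Add a track holding a binary counter $b_1\dots b_\ell$, initially all ones. On the way right the machine marks the leftmost $1$. It returns in a {\em searching} state. At a marked $1$ it writes an unmarked $0$ and continues left in a {\em refilling} state, writing ones until it reaches the left marker and starts the next round. A searching head that reaches the left marker halts; this never happens from the initial configuration.

For a configuration with its head in cell $i$, let $V=\sum_jb_j2^{j-1}$, plus $2^i-1$ if the state is refilling. Let $\varphi$ be $i$, $2\ell+3-i$ or $2\ell+4+i$ according as the state is searching, rightward or refilling. A step from searching to refilling lowers $V$ by one and raises $\varphi$ by $2\ell+3$. Every other step lowers $\varphi$ and does not raise $V$. Hence
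\[
\Phi=(2\ell+4)V+\varphi
\]
decreases at every step from every configuration, reachable or not.

The {\em content} of a cell is its tape symbol together with the state, if the head is there, and otherwise with a tag saying on which side the head is. Then $\Phi$ is a sum over cells of terms that depend only on position and content. Each step changes the contents of two adjacent cells according to one of finitely many {\em rules}. A rule specifies both old contents and both new ones.

{\em The encoding.} Give each cell a block of bits of constant length. In this block every possible content has a private set of bits, of size one if it includes a universal state and of size two otherwise. A content is encoded by setting exactly its own bits. The block of cell $i$ also has a flag bit for each rule on cells $i,i+1$. Configurations are encoded with all flags off.

Represent a step by a path of at most ten single-bit changes in a fixed order: raise its flag, clear the bits of the two old contents, set those of the two new contents, and lower the flag. A string is {\em legal} if it encodes a configuration or lies on such a path. Give a configuration the cost $10\Phi$, and give the $j$th interior string on a path leaving it the cost $10\Phi-j$. Costs strictly decrease along paths.

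Two legal strings at distance one are consecutive on a path. Indeed, distinct configurations differ in at least two bits, as do strings with different raised flags. Strings at distance one with the same raised flag agree outside its two cells, so they lie on the same path and are consecutive there. Finally, a flagged string encodes valid contents only if it is the first or last interior string of its path, and lowering its flag then gives the adjacent endpoint.

Because of the side tags, legality can be checked on windows of a constant number of consecutive bits. The cost of a legal string is a sum of integer terms $f_j$ on such windows. Give each window the factor $0$ if its check fails, and $1-\eta f_j$ otherwise. The normalized product is a Markov chain of constant order, whose tables are computed in polynomial time by summing out the variables from right to left. By (\ref{cost}), legal strings are ranked by increasing cost, ahead of all illegal strings.

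{\em The list.} A legal string is therefore on the $2$-list exactly when none of its immediate successors on paths is. Call an interior string accepting if its path ends in an accepting configuration. A configuration has odd weight exactly when it is universal, and an interior string has just one successor. So an odd string is accepting if and only if all its successors are, and an even string if and only if some successor is. Successors have the opposite parity. By induction on cost, the listed legal strings are the accepting odd ones and the non-accepting even ones. In particular, the initial configuration is listed if and only if the machine accepts.

For $d>2$, follow each variable by $d-2$ deterministic copies, as in the construction of \cite{Kwisthout18}. Distances between strings of positive probability are multiplied by $d-1$, so their conflicts are unchanged. \qed
\end{proof}

\subsection{Independent variables}

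From now on an explanation is identified with the set of variables that have value $1$. A cost is {\em additive} if it has the form $g(x)=g(\emptyset)+\sum_{i\in x}w_i$ with integer coefficients. The distance to a fixed set is an example. Ordering {\em by $g_1,g_2,\dots$} means ordering by increasing $g_1$, then by increasing $g_2$, and so on.

Any such order can be realized in polynomial time by independent variables. Append the cost $\sum_{i\in x}2^i$ to break all ties, and combine the costs into one by multiplying them by decreasing powers of a sufficiently large integer. If the combined weights are $w_i$, give variable $i$ the odds $\pr(X_i=1)/\pr(X_i=0)=1-\eta w_i$ and apply (\ref{cost}). All priors then lie in $[0.49,0.51]$.

Although we cannot forbid explanations directly, we can put chosen {\em anchors} at the top of the list and let them do it.

\begin{lemma}\label{anchor}
Let $B_1,\dots,B_k\subseteq U$, and let $s_1,\dots,s_k,N,\theta$ be integers with $N>\theta$. Put
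\[
\iota_{ab}=s_a+s_b-\theta-|B_a\cap B_b|,\qquad
\omega_a=N+2s_a-2\theta-|B_a|.
\]
Suppose that $\iota_{ab}\ge0$ for all $a\ne b$, and $\sum_{b\ne a}\iota_{ab}\le\omega_a$ for all $a$. Let $d=2(N-\theta)$ and
\[
S=\{x\subseteq U:\ 2(|x\cap B_a|-s_a)=|x|-N\text{ for all }a\}.
\]
Given additive costs $g_1,g_2,\dots$ on $U$, there is a network without arcs, on a superset of $U$, whose $d$-list begins with $k$ anchors followed by the result of scanning $S$ ordered by $g_1,g_2,\dots$. It can be built in polynomial time if $s_a,N,\theta$ are given in unary.
\end{lemma}

\begin{proof}
Start with $c_a=B_a$. For each pair $\{a,b\}$ put $\iota_{ab}$ new elements in both $c_a$ and $c_b$. Then add private new elements to each $c_a$ until it has $\omega_a$ new elements in all. Now $|c_a|=N+2s_a-2\theta$ and $|c_a\cap c_b|=s_a+s_b-\theta$. It follows that $d_H(c_a,c_b)=d$ for $a\ne b$, and that a set $x\subseteq U$ is at distance exactly $d$ from every $c_a$ if and only if $x\in S$.

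Order the explanations by
\[
d_H(x,c_1),\ \dots,\ d_H(x,c_k),\ |x\setminus U|,\ g_1(x\cap U),\ g_2(x\cap U),\ \dots
\]
Suppose the list starts with $c_1,\dots,c_j$. An explanation that conflicts with none of these has its first $j$ costs at least $d$. The best possible value of its first $j+1$ costs is thus $(d,\dots,d,0)$. For $j<k$ only $c_{j+1}$ attains this value, so it is the next entry. For $j=k$ the value is attained exactly on $S$, so $S$ precedes all other remaining candidates. \qed
\end{proof}

We also need a standard way of writing circuits as equations. An {\em equation} over a set $C$ is a subset $A\subseteq C$. A {\em solution} of a system is a set $y\subseteq C$ with $|y\cap A|=1$ for every equation $A$. A wire $G$ is represented by two elements $G^0,G^1$ and the equation $\{G^0,G^1\}$. A {\em register} on wires $G_1,\dots,G_j$ is a set of new elements, each labelled by a pattern in $\{0,1\}^j$. It has the following equations:
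\begin{itemize}
\item the set of all its elements;
\item for each $i\le j$, the set consisting of $G_i^0$ and the elements whose pattern has a $1$ in position $i$.
\end{itemize}
These say that exactly one element of the register is chosen, and that its pattern equals the values on the wires. A gate is a register on its input and output wires, with one element for each row of its truth table. The equation $\{G^1\}$ forces the wire $G$ to be true.

Applying Lemma~\ref{anchor} directly to such a system, as we do in Section~\ref{smaller}, gives a set $S$ whose members all conflict. To simulate a long computation we need exponentially many entries from $S$. We make room for them by adding elements indexed by the lines of a finite affine space. These elements can be chosen in many dissimilar ways, but their contribution to the equations cancels modulo a prime. The cancellation is the classical orthogonality of lines and low-degree polynomials \cite{Assmus92}.

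\begin{theorem}\label{indep}
\listed\ is \EXP-complete for networks without arcs, even if all variables are binary, all priors lie in $[0.49,0.51]$, and no two explanations are equally probable.
\end{theorem}

\begin{proof}
Take an instance from Theorem~\ref{chain} with distance $2$, with $n$ variables and query string $v^*$. Its probabilities can be computed in polynomial time over a common denominator. Hence there is a polynomial-time computable, injective {\em key} $\kappa:\{0,1\}^n\to\{1,2,\dots\}$ that increases along its ranking. Call a string {\em selected} if it is on the $2$-list of this instance. We construct an explanation that is listed exactly when $v^*$ is not selected. This suffices, as \EXP\ is closed under complement.

\medskip\noindent{\em Step 1: parameters.}
Choose a prime $p$ within a factor two of a sufficiently large fixed power of the instance size. Asymptotic statements below refer to $p$, and we may assume that the instance is large. Let $Q$ be a power of two with $p^{1.2}\le Q<2p^{1.2}$. The space $\mathbb F_p^4$ has $k=p^4$ points, $r=p^3+p^2+p+1$ lines through each point, and $L=p^3r$ lines. Put
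\[
\tau=Q+1,\qquad t=p^3-p(\tau+2),\qquad \theta=2r-t-\tau,\qquad \mu=\frac{L}{t-1}.
\]
Each of $t,\theta,\mu$ is $(1+o(1))p^3$. With $\rho=r-p^3$ and $\Delta=p^3-(t-1)=O(p^{2.2})$, we have $\theta=r+\rho+\Delta-\tau-1$ and $\mu=r+\Delta+\Delta(\rho+\Delta)/(t-1)$. Therefore
\begin{equation}\label{room}
\theta-\mu=p^2-O(p^{1.4}).
\end{equation}

\medskip\noindent{\em Step 2: equations for the strings.}
For $v\in\{0,1\}^n$, let $v^{(0)}=v$, and for $1\le i\le n$ let $v^{(i)}$ be $v$ with bit $i$ set to zero. If $d_H(v,w)\le1$ then $v^{(i)}=w^{(i)}$ for some $i\ge1$. Otherwise $v^{(i)}\ne w^{(i)}$ for all $i\ge0$. Let $P_{i,v}$ be the polynomial over $\mathbb F_Q$, of degree less than $n$, whose coefficients are the bits of $v^{(i)}$.

Build a circuit of fan-in two with input $(\sigma,v)\in\{0,1\}^{n+1}$. It accepts the all-zero input, the inputs $(1,v)$ with $\kappa(v)\le\kappa(v^*)$, and nothing else. It outputs the bits of $\sigma\kappa(v)$. For each $0\le i\le n$ and $\beta\in\mathbb F_Q$ it also outputs a pattern of $1+\log_2Q$ bits. This pattern is all zero if $\sigma=0$, or if $i=0$ and $v=v^*$. In all other cases it is $(1,P_{i,v}(\beta))$. By the choice of $p$, the total number $\gamma$ of wires and gates is $O(p^{1.4})$.

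Write the circuit as equations and force it to accept. Attach further registers in blocks $0,\dots,n$. Block $0$ has $\theta-\gamma$ registers, and every other block has $\theta+1$. The registers of block $i$ read the outputs $(i,\beta)$, with $\beta$ running cyclically through $\mathbb F_Q$. Each has one element for every pattern that starts with $1$. For the zero pattern, a register of block $0$ has one element, and a register of any other block has $t$ elements, with {\em colours} $1,\dots,t$.

Let $C$ be the ground set of this system. It has $O(np^3\log p)=o(p^4)$ equations, each of size at most $t+\tau$. Any two share at most $\tau$ elements, since different registers are disjoint and every equation other than a whole register has size at most $\tau$. All solutions have size $\theta+n(\theta+1)$. They are of two kinds.
\begin{itemize}
\item For each $v$ with $\kappa(v)\le\kappa(v^*)$ there is one solution $y_v$. It has no coloured elements.
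\item The all-zero input gives the {\em blank} solutions. Each consists of a fixed set $y_\bot$ of exactly $\theta$ elements, from the circuit and block $0$, together with an arbitrary coloured element from every register of blocks $1,\dots,n$.
\end{itemize}
Their intersections satisfy:
\begin{enumerate}
\item[(a)] $|y_v\cap y_w|>\theta$ if $d_H(v,w)\le1$;
\item[(b)] $|y_v\cap y_w|=O(p^{1.9})$ if $d_H(v,w)\ge2$;
\item[(c)] $|y_v\cap y_\bot|\le\gamma$ if $v\ne v^*$, and $\theta-\gamma\le|y_{v^*}\cap y_\bot|\le\theta$.
\end{enumerate}
For (a), the solutions agree on a whole block $i\ge1$. For (b), distinct polynomials of degree less than $n$ agree at fewer than $n$ points, so the intersection has size at most $\gamma+(n+1)n\lceil(\theta+1)/Q\rceil$. For (c), $y_v$ agrees with $y_\bot$ on all of block $0$ if $v=v^*$, and on none of it otherwise.

\medskip\noindent{\em Step 3: the network.}
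Let $g=\lfloor(p-2)/4\rfloor$. Assign the equations to distinct points of the grid $\{0,\dots,g\}^4\subseteq\mathbb F_p^4$, which has $\Omega(p^4)$ points. If the point $a$ carries an equation, call it $A_a$ and put $b_a=1$. For all other points put $A_a=\emptyset$ and $b_a=0$.

Let $\Lambda$ contain $t$ copies of every line, with colours $1,\dots,t$. We apply Lemma~\ref{anchor} with one anchor for each point $a$, taking
\begin{gather*}
U=C\cup\Lambda,\qquad B_a=A_a\cup\{\text{all copies of lines through }a\},\\
s_a=r+b_a,\qquad N=\theta+n(\theta+1)+L.
\end{gather*}
Two points lie on exactly one line, so
\[
\iota_{aa'}=\tau+b_a+b_{a'}-|A_a\cap A_{a'}|\in[0,\tau+2].
\]
Also $|B_a|\le rt+t+\tau$, and hence
\[
\omega_a\ge L+2r-2\theta-|B_a|\ge r(p^3-t-2)\ge r(p-1)(\tau+2)=(k-1)(\tau+2).
\]
The hypotheses of the lemma hold. We use four additive costs, in this order:
\begin{enumerate}
\item $\sum_a|x\cap A_a|$;
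\item the number of elements of colour $t$ in $x$;
\item the number written on the wires for $\sigma\kappa(v)$;
\item the sum of the colours of the coloured elements of $x$.
\end{enumerate}
The construction takes polynomial time.

\medskip\noindent{\em Step 4: the beginning of $S$.}
Write $x\in S$ as $y\cup z$ with $y\subseteq C$ and $z\subseteq\Lambda$. Let $\deg_z(a)$ count the copies of lines in $z$ that pass through $a$. With $\delta=(|x|-N)/2$, membership in $S$ says that
\begin{equation}\label{point}
|y\cap A_a|-b_a+\deg_z(a)=r+\delta\qquad\text{for every point }a.
\end{equation}
In particular $\delta$ is an integer.

Let $e$ be a point that carries an equation. Lagrange interpolation in each coordinate gives a polynomial $f$ over $\mathbb F_p$, of degree at most $4g\le p-2$, which is $1$ at $e$ and $0$ on the rest of the grid. Since $\sum_{u\in\mathbb F_p}u^j=0$ for $0\le j\le p-2$, the sum of $f$ over any line is zero. So is its sum over the whole space, which is a disjoint union of lines. Multiply (\ref{point}) by $f(a)$ and sum over $a$. The terms $\deg_z(a)$ and $r+\delta$ contribute zero, and $|y\cap A_a|-b_a$ vanishes off the grid. What remains is
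\[
|y\cap A_e|\equiv1\pmod p.
\]
Thus $y$ meets every equation. The first cost is at least the number of equations, with equality exactly when $y$ is a solution.

If $y$ is a solution, (\ref{point}) gives $\deg_z(a)=r+\delta$ for all $a$. Counting incidences gives $|z|=L+p^3\delta$. Then $2\delta=|x|-N=p^3\delta$, so $\delta=0$. Call $y\cup z$ a {\em word} if $y$ is a solution and $\deg_z(a)=r$ for all $a$. Every word has $|z|=L$ and belongs to $S$. Taking one copy of each line, in any colours, gives a valid $z$. We have shown that the words form an initial segment of $S$, so a word is on the $d$-list exactly when it is kept in the scan of the words alone. All words have size $N$, and $d=2(N-\theta)$. Hence
\begin{center}
two words conflict if and only if they share more than $\theta$ elements.
\end{center}

\noindent{\em Step 5: the scan.}
Call a word blank, or a word of $v$, according to its solution. Let $Z_j$ be the set of all elements of colour $j$, in registers and in $\Lambda$, and let $u_j=y_\bot\cup Z_j$. Each $u_j$ is a blank word. Our query is $u_t$.

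The scan starts with the blank words that avoid colour $t$. Since $|y_\bot|=\theta$, two blank words conflict exactly when they share a coloured element. Every blank word has $|Z_1|$ coloured elements. By the fourth cost, the words kept are therefore $u_1,\dots,u_{t-1}$. Every other blank word, except $u_t$, conflicts with one of these.

Next come the words of the strings $v\ne v^*$ that avoid colour $t$, in order of $\kappa(v)$. We show by induction that one word of $v$ is kept if $v$ is selected, and none otherwise. If $v$ is not selected, it has an earlier selected neighbour, whose kept word conflicts with every word of $v$ by (a).

Suppose $v$ is selected. Form $z$ by taking one copy of every line, with colours chosen independently and uniformly from $\{1,\dots,t-1\}$. A word $x'$ kept earlier contains $L$ elements of $\Lambda$, none of colour $t$. So $|z\cap x'|$ is a sum of independent $0/1$ variables, one for each line, with mean $\mu\le2p^3$. By the Chernoff bound,
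\[
\pr\bigl(|z\cap x'|\ge\mu+p^2/2\bigr)\le e^{-p/24}.
\]
At most $t+2^n$ words were kept earlier, and $(t+2^n)e^{-p/24}<1$. Some $z$ therefore avoids all these events. Earlier selected strings are at distance at least two from $v$. By (b), (c) and (\ref{room}), the word $y_v\cup z$ shares at most $\mu+p^2/2+O(p^{1.9})\le\theta$ elements with each word kept earlier. Hence some word of $v$ is kept, and by (a) only one. This completes the induction.

At this point, by (a), every remaining word of a string $v\ne v^*$ conflicts with a kept word, whether or not it uses colour $t$. The only candidates left are $u_t$ and the words of $v^*$. The word $u_t$ comes last, because it has more than $L$ elements of colour $t$. It conflicts with nothing kept so far: it shares $\theta$ elements with each earlier $u_j$, and at most $\gamma$ with each other kept word.

If $v^*$ is not selected, then by (a) all its words conflict with the kept word of a selected neighbour. So $u_t$ is kept.

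If $v^*$ is selected, then by (b) and (c) the word $y_{v^*}\cup(Z_t\cap\Lambda)$ conflicts with nothing kept so far. So some word $x$ of $v^*$ is kept. As $x$ does not conflict with $u_1,\dots,u_{t-1}$, (c) shows that it has at most $\gamma$ elements of each colour below $t$. It therefore has at least $L-t\gamma=(1-o(1))p^6>\theta$ elements of colour $t$, and $u_t$ is dropped.

Thus $u_t$ is on the $d$-list if and only if $v^*$ is not selected. \qed
\end{proof}

Binary search on $K$ decides membership with polynomially many calls to \kth. Together with the time hierarchy theorem this gives the following.

\begin{corollary}
For independent binary variables, \kth\ is \EXP-hard under polynomial-time Turing reductions. There is an $\varepsilon>0$ such that, on these networks, neither it nor \listed\ can be solved in deterministic time $O(2^{n^\varepsilon})$, where $n$ is the input length.
\end{corollary}

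The theorem can also be read as a statement about a coin-turning game. Each coin has a positive integer weight, written in binary. A move turns over fewer than $d$ coins and must lower the total weight of those showing heads. A player who cannot move loses. In our construction, let heads be the less probable value of each variable and let the weights be the combined $|w_i|$. An explanation is listed exactly when no move leads to a listed one, so the list is the set of losing positions.

\begin{corollary}
Deciding the winner of this game, given the weights, $d$ and a position, is \EXP-complete.
\end{corollary}

\subsection{On membership in smaller classes}\label{smaller}

A user may want only the first page of results, which corresponds to giving $K$ in unary. This restriction puts the problem in \fpnp, but independence still does not remove the hardness.

\begin{theorem}
With $K$ in unary, \kth\ is \fpnp-complete under one-Turing reductions for networks without intermediate variables. Hardness holds for independent binary variables.
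\end{theorem}

\begin{proof}
Given the earlier entries, the next one is the optimum of a polynomial-time objective under polynomial-time constraints. Binary search with an $\mathsf{NP}$ oracle finds it, and we repeat this $K$ times.

For hardness we reduce from finding the lexicographically largest satisfying assignment of a formula, or reporting that there is none. This problem is \fpnp-complete under one-Turing reductions \cite{Krentel88}. Write the formula as equations $A_1,\dots,A_R$ over $C$, forcing it to be true. Put $N=R(|C|+2)$ and $\theta=-|C|$, and let $U$ consist of $C$ and $N$ further elements. Take $B_a=A_a$ and $s_a=1$ for $a\le R$, and take $B_{R+1}=\emptyset$ and $s_{R+1}=0$. Then $0\le\iota_{ab}\le|C|+2$ and $\omega_a\ge N$, so Lemma~\ref{anchor} applies. The last anchor forces $|x|=N$, so $S$ consists of the solutions, filled up to size $N$ with further elements. Use as cost the negative of the binary number on the input wires. If the formula is satisfiable, entry $R+2$ contains its largest satisfying assignment. We recognize the other case by testing the assignment returned, if any. \qed
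\end{proof}

The restrictions of Theorems~\ref{chain} and~\ref{indep} cannot be combined at $d=2$. For independent variables with positive priors and arbitrary domains, number the values of each variable $0,1,2,\dots$ from best to worst. Improving an explanation in one variable is then a move in Nim. By Bouton's theorem \cite{Bouton01}, an explanation is on the $2$-list exactly when the bitwise exclusive or of its numbers is zero, which can be tested in polynomial time.

\section{Conclusion}\label{concl}

We have examined what happens when dissimilarity is required throughout a list of explanations. Membership in that list is \EXP-complete, for bounded-order chains at every fixed $d\ge2$ and for independent binary variables when $d$ is part of the input. For unrestricted $d$, therefore, no bound on indegree, treewidth or cardinality makes the problem tractable. Requiring the explanations to be close to the best in probability does not help either: by (\ref{cost}), all explanations in Theorem~\ref{indep} have probabilities within a factor $1.02$ of each other.

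Two questions remain for independent variables. Our construction uses a large $d$, and we do not know whether some fixed $d$ already gives \EXP-hardness. It also uses priors with polynomially many bits. It would be interesting to know whether hardness persists when the priors have only logarithmically many.

\begin{thebibliography}{99}

\bibitem{Assmus92}
Assmus, E.F., Key, J.D.: Designs and Their Codes. Cambridge University Press (1992)

\bibitem{Batra12}
Batra, D., Yadollahpour, P., Guzman-Rivera, A., Shakhnarovich, G.: Diverse M-best solutions in Markov random fields. In: ECCV 2012. LNCS 7576, pp. 1--16. Springer (2012)

\bibitem{Bouton01}
Bouton, C.L.: Nim, a game with a complete mathematical theory. Annals of Mathematics \textbf{3}, 35--39 (1901)

\bibitem{Brualdi93}
Brualdi, R.A., Pless, V.S.: Greedy codes. Journal of Combinatorial Theory, Series A \textbf{64}(1), 10--30 (1993)

\bibitem{CKS81}
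Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. Journal of the ACM \textbf{28}(1), 114--133 (1981)

\bibitem{Chen13}
Chen, C., Kolmogorov, V., Zhu, Y., Metaxas, D., Lampert, C.: Computing the M most probable modes of a graphical model. In: AISTATS (2013)

\bibitem{Conway86}
Conway, J.H., Sloane, N.J.A.: Lexicographic codes: Error-correcting codes from game theory. IEEE Transactions on Information Theory \textbf{32}(3), 337--348 (1986)

\bibitem{Cook85}
Cook, S.A.: A taxonomy of problems with fast parallel algorithms. Information and Control \textbf{64}, 2--22 (1985)

\bibitem{Gurvich20}
Gurvich, V., Vyalyi, M.: Computational hardness of multidimensional subtraction games. arXiv:2001.03962 (2020)

\bibitem{Haubold18}
Haubold, C., Uhlmann, V., Unser, M., Hamprecht, F.A.: Diverse M-best solutions by dynamic programming. arXiv:1803.05748 (2018)

\bibitem{KCJ20}
Kaznatcheev, A., Cohen, D.A., Jeavons, P.G.: Representing fitness landscapes by valued constraints to understand the complexity of local search. Journal of Artificial Intelligence Research \textbf{69} (2020). arXiv:1907.01218

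\bibitem{Krentel88}
Krentel, M.W.: The complexity of optimization problems. Journal of Computer and System Sciences \textbf{36}(3), 490--509 (1988)

\bibitem{Kwisthout18}
Kwisthout, J.: Finding dissimilar explanations in Bayesian networks: Complexity results. arXiv:1810.11391 (2018)

\bibitem{KBG11}
Kwisthout, J., Bodlaender, H.L., van der Gaag, L.C.: The complexity of finding $k$th most probable explanations in probabilistic networks. In: SOFSEM 2011. LNCS 6543, pp. 356--367. Springer (2011)

\bibitem{Park04}
Park, J.D., Darwiche, A.: Complexity results and approximation strategies for MAP explanations. Journal of Artificial Intelligence Research \textbf{21}, 101--133 (2004)

\end{thebibliography}
\end{document}
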